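\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Ch}{\mathrm{Ch}}

\begin{document}
\title{Firm-worker hypergraphs and the law of aggregate demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang (2022) showed that a stable matching exists if the hypergraph joining each firm to its possible teams has no nontrivial odd-length cycles. We ask which firms can be joined to their workers one at a time instead, without losing this theorem. In discrete many-to-one matching with strict preferences, a preference allows this in every market if and only if it is substitutable and satisfies the law of aggregate demand. In particular, two firms sharing any substitutable preference that violates the law can destroy existence. With transferable utilities, gross substitutability suffices.
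\end{abstract}

\section{Introduction}

Conditions for the existence of a stable many-to-one matching come in two main kinds. The first restricts how each firm chooses. Stable matchings exist when valuations are gross-substitute (Kelso and Crawford, 1982) and, without transfers, when preferences are substitutable (Roth, 1984). The second restricts how the teams wanted by the firms overlap. Huang (2022) joins each firm with each of its possible sets of employees by an edge of a \textbf{firm-worker hypergraph}. He proves that a stable matching exists, with or without transfers, if this hypergraph is balanced, that is, if it has no nontrivial odd-length cycles.

A labor market may well contain employers of both kinds. Consider the following discrete market.
\begin{equation}\label{intro}
\begin{aligned}
&f_1: \{w_1,w_2\}\succ\{w_1,w_3\}\succ\{w_2,w_3\}\succ\{w_1\}\succ\{w_2\}\succ\{w_3\}\succ\emptyset\\
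&f_2: \{w_1,w_4\}\succ\emptyset\qquad\qquad f_3: \{w_2,w_4\}\succ\emptyset
\end{aligned}
\end{equation}
Firms $f_2$ and $f_3$ need complete teams, so substitutability fails. Firm $f_1$ is an ordinary college with two seats, yet it makes balancedness fail: its three largest edges form a nontrivial cycle of length three. Another such cycle consists of $\{f_1,w_1,w_2\}$, $\{f_3,w_2,w_4\}$, and $\{f_2,w_1,w_4\}$.

These cycles arise because the hypergraph records $w_1$ and $w_2$ as a team of $f_1$, although $f_1$ would hire either without the other. Suppose we record $f_1$ by the pairs $\{f_1,w_1\}$, $\{f_1,w_2\}$, and $\{f_1,w_3\}$ alone. We then call $f_1$ a \textbf{reduced firm} and the result the \textbf{reduced hypergraph}. In market (\ref{intro}) only one cycle survives, and it has length four. Which firms can be reduced in this way so that balancedness still guarantees a stable matching?

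With transferable utilities, we show that all gross-substitute firms can be reduced (Theorem \ref{thmTU}). One would expect the same of substitutable firms in discrete matching, but this is false. The exact condition is substitutability together with the \textbf{law of aggregate demand}, which says that a firm hires no fewer workers when more become available. Any number of firms with these two properties can be reduced at once (Theorem \ref{thmD}). Conversely, for every preference that lacks one of them, there is a market with at most two reduced firms, each having that preference, in which the reduced hypergraph is balanced and no matching is stable (Theorem \ref{thmN}).

Thus the two existence theorems combine with transfers, whereas without transfers they combine only under a condition that neither of them needs alone. As an application, we let several of Huang's specialized industries compete with ordinary employers for a common pool of generalists, under a nesting condition on the teams that need a generalist.

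\subsection{Related literature}

The closest work is Huang (2022), whose existence theorems are the cases of ours with no reduced firms. Our Proposition \ref{propD} also contains his Proposition 1 and hence, by his Proposition 2, the total unimodularity theorem of Huang (2023a). Market (\ref{intro}) satisfies none of these earlier conditions. Huang (2023b) extends balancedness to a concavity condition and leaves open whether substitutable markets satisfy it. He also combines substitutes with teams in a market where every team consists of a leader and some of her own followers. Sun and Yang (2006) and Ostrovsky (2008) combine substitutes and complements through a division into two groups.

Our existence proofs cover the wider class of normal hypergraphs (Lov\'asz, 1972). Without reduced firms, existence on this class is known; see Boros and Gurvich (1996), Aharoni and Holzman (1998), and Bir\'o et al.\ (2025). Passing through a fractional matching follows Nguyen and Vohra (2018) and Huang (2023a), the latter building on Che et al.\ (2019). We describe matchings by cutoffs, as in Adachi (2000) and Azevedo and Leshno (2016). Our use of exchange vectors is in the spirit of Danilov et al.\ (2001) and Baldwin and Klemperer (2019). The coupled switches in our counterexample resemble the symmetry-breaking gadget with which Cs\'aji (2026) proves that stable matchings in unimodular hypergraphs are hard to compute.

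The law of aggregate demand, or size monotonicity, is usually added to substitutability to obtain structural or incentive properties (Alkan and Gale, 2003; Hatfield and Milgrom, 2005), or an algorithm for one-sided markets (Fleiner, 2010). Ayg\"un and S\"onmez (2013) note that it also supplies the consistency of choice needed for existence when choice functions are primitive. That is not its role here, since our firms maximize strict preferences.

\subsection{Paths and forks}

The following remarks give some intuition. When one more worker becomes available to a substitutable firm obeying the law of aggregate demand, the firm dismisses at most one employee. The disturbance enters through one worker and leaves through at most one other, as it would at a firm with a single seat. The pairs of the reduced hypergraph describe such a path correctly.

Without the law, one arrival can cause two dismissals, and the path forks. If all firms are substitutable, both branches push the market in the same direction, and deferred acceptance still terminates. Firms on a balanced hypergraph need not respond monotonically when two workers are released together. Our counterexample exploits this with two forks.

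\section{Matching with transferable utilities}

Let $F$ and $W$ be finite sets of firms and workers. Firm $f$ has a collection of nonempty acceptable sets of workers and a valuation $v_f$ on these sets, with $v_f(\emptyset)=0$. Worker $w$ has a set of acceptable firms and values a job at such a firm $f$ at $v_w(f)$. Let $\mathcal S_f$ consist of $\emptyset$ and those acceptable sets of $f$ whose members all accept $f$. For $S\in\mathcal S_f$, let $V_f(S)=v_f(S)+\sum_{w\in S}v_w(f)$. We write $\chi_S$ for the indicator vector of $S$, and $x(S)=\sum_{w\in S}x(w)$ for a vector $x$.

A matching gives the firms pairwise disjoint sets $\mu(f)$ and pays a wage $p(w)\in\mathbb R$ to each employed worker. Firm $f$ obtains $v_f(\mu(f))-p(\mu(f))$, its employee $w$ obtains $v_w(f)+p(w)$, and an unemployed worker obtains $0$. The matching is \textbf{stable} if $\mu(f)\in\mathcal S_f$ for all $f$, no worker has negative utility, and for all $f$ and $S\in\mathcal S_f$ the utilities of $f$ and the members of $S$ sum to at least $V_f(S)$.

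In this section the \textbf{possible sets} of a firm are its acceptable sets. Let $W_f$ be the union of the possible sets of $f$.

\begin{definition}\label{defred}
Fix a set $R\subseteq F$ of \textbf{reduced firms}, and call the others \textbf{team firms}. The \textbf{reduced hypergraph} has vertex set $F\cup W$. Its edges are the sets $\{f\}\cup S$, where $f\notin R$ and $S$ is a possible set of $f$, and the pairs $\{f,w\}$, where $f\in R$ and $w\in W_f$.
\end{definition}

For $R=\emptyset$ this is Huang's hypergraph. A cycle of length $k\ge2$ is a sequence $(j^1,E^1,\ldots,j^k,E^k)$ of distinct vertices and distinct edges with $j^i,j^{i+1}\in E^i$, where $j^{k+1}=j^1$. It is \textbf{nontrivial} if each $E^i$ contains exactly two of $j^1,\ldots,j^k$. A hypergraph is \textbf{balanced} if it has no nontrivial odd-length cycles.

For a hypergraph $H$, let $P(H)$ be the polytope of nonnegative edge weights $z$ with $\sum_{E\ni j}z(E)\le1$ at each vertex $j$. We say that $z$ \textbf{saturates} $j$ if equality holds. The hypergraph is \textbf{normal} if all extreme points of $P(H)$ are integral. Balanced hypergraphs are normal (Fulkerson et al., 1974), and deleting edges preserves normality. If $H$ is normal, each $z\in P(H)$ has a \textbf{rounding}: a 0-1 vector in $P(H)$ that uses only edges of positive weight in $z$ and saturates every vertex saturated by $z$. Any extreme point of the smallest face containing $z$ will do.

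Firm $f$ is \textbf{gross-substitute} if every nonempty subset of $W_f$ is acceptable and the following holds. Whenever $p\le p'$ in $\mathbb R^{W_f}$ and $S$ maximizes $v_f(S)-p(S)$, some maximizer at $p'$ contains every $w\in S$ with $p(w)=p'(w)$.

\begin{theorem}\label{thmTU}
A market with transferable utilities has a stable matching if every reduced firm is gross-substitute and the reduced hypergraph is balanced or, more generally, normal.
\end{theorem}

Both existence proofs use the following lemma, which is proved in Section \ref{applemma}. The \textbf{seat hypergraph} is obtained from a reduced hypergraph by replacing each $f\in R$ with $|W|$ new vertices, called its \textbf{seats}, and joining each seat by a pair to each worker in $W_f$.

\begin{lemma}\label{seats}
If a reduced hypergraph is normal, so is its seat hypergraph.
\end{lemma}

An \textbf{exchange vector} is a vector of the form $\pm\chi_{\{w\}}$ or $\chi_{\{w\}}-\chi_{\{w'\}}$. We use one known fact about a gross-substitute firm: at any wages, each edge of the convex hull of the indicator vectors of its demanded sets is parallel to an exchange vector (Fujishige and Yang, 2003; Murota, 2003; Baldwin and Klemperer, 2019).

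\begin{proof}[Proof of Theorem \ref{thmTU}]
Consider the linear program in which each firm chooses a lottery over $\mathcal S_f$, each worker is hired with total probability at most one, and the expected sum of the $V_f$ is maximized. Let $\pi\in\mathbb R^W_+$ be optimal dual variables for the workers' constraints. Let $D_f$ be the set of maximizers of $V_f(S)-\pi(S)$ over $\mathcal S_f$, and let $K_f$ be the convex hull of their indicator vectors. By complementary slackness, the polytope
\[
\Pi=\Bigl\{(x_f)_{f\in F}\ \Big|\ x_f\in K_f\text{ for all }f;\ \sum_f x_f(w)\le1\text{ for all }w,\text{ with equality if }\pi(w)>0\Bigr\}
\]
is nonempty. Let $x$ be an extreme point of $\Pi$. Let $G_f$ be the smallest face of $K_f$ containing $x_f$, and let $L_f$ be the linear space parallel to $G_f$. We represent $x$ by weights on the seat hypergraph.

For a team firm $f$, write $x_f$ as a convex combination of extreme points $\chi_S$ of $G_f$. Put the coefficient of each nonempty $S$ on the edge $\{f\}\cup S$.

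For a reduced firm $f$, the set $D_f$ is its demand when each worker who accepts $f$ costs $\pi(w)-v_w(f)$ and the others are prohibitively expensive. Hence $L_f$ is spanned by exchange vectors. Link $w,w'\in W_f$ if $\chi_{\{w\}}-\chi_{\{w'\}}\in L_f$, and call a connected component a block if it contains no $w$ with $\chi_{\{w\}}\in L_f$. Then
\[
L_f=\{d\in\mathbb R^{W_f}\mid d(B)=0\text{ for every block }B\}.
\]
Since $G_f$ has integral extreme points, $m_B=x_f(B)$ is an integer between $0$ and $|B|$. Reserve $m_B$ seats for block $B$. If $m_B>0$, put weight $x_f(w)/m_B$ on the pair joining each of these seats to each $w\in B$. Each worker $w\in W_f$ outside the blocks receives a seat of her own, with weight $x_f(w)$.

The total weight at worker $w$ is $\sum_f x_f(w)$, and all seats reserved for blocks are saturated. By Lemma \ref{seats} the weights have a rounding. Let $x'_f$ indicate the workers whom it gives to $f$ or to the seats of $f$. For a team firm, $x'_f\in G_f$, because the firm is left empty only if $\emptyset$ had a positive coefficient. For a reduced firm, $x'_f(B)=m_B$ for every block. In both cases $x'_f-x_f\in L_f$. Moreover, every worker's constraint that binds at $x$ binds at $x'$. Thus $x\pm\eta(x'-x)\in\Pi$ for small $\eta>0$, and so $x=x'$.

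Therefore $x_f=\chi_{\mu(f)}$ for pairwise disjoint sets $\mu(f)\in D_f$, and $\pi(w)=0$ for unemployed workers. Pay each $w\in\mu(f)$ the wage $\pi(w)-v_w(f)$. Worker $w$ obtains $\pi(w)\ge0$, and firm $f$ obtains $\max_{S\in\mathcal S_f}(V_f(S)-\pi(S))$. This matching is stable.
\end{proof}

\section{Discrete matching}

Now each worker $w$ has a strict preference $\succ_w$ over the firms and unemployment, and each firm has a strict preference over $2^W$. A firm or a set of workers is acceptable if it is preferred to being unmatched. Let $\Ch_f(A)$ be the subset of $A$ that $f$ likes best. Clearly,
\begin{equation}\label{irc}
\Ch_f(A)\subseteq A'\subseteq A\quad\text{implies}\quad \Ch_f(A')=\Ch_f(A).
\end{equation}
A matching $\mu$ gives the firms pairwise disjoint sets $\mu(f)$, and $\mu(w)$ denotes the employer of $w$ or unemployment. Worker $w$ is \textbf{available} to $f$ at $\mu$ if $f\succeq_w\mu(w)$. The matching is \textbf{stable} if no worker has an unacceptable employer and no firm $f$ prefers a set of available workers to $\mu(f)$. The second requirement says that $\mu(f)$ is the choice of $f$ from its available workers.

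As in Huang (2022), the \textbf{possible sets} of $f$ are now its satisfactory sets, that is, the nonempty sets $S$ with $\Ch_f(S)=S$. The set $W_f$ and Definition \ref{defred} are read accordingly.

\begin{definition}
The preference of $f$ is \textbf{substitutable} if $\Ch_f(A\cup\{w\})\subseteq\Ch_f(A)\cup\{w\}$ for all $A$ and $w$. It satisfies the \textbf{law of aggregate demand} if $|\Ch_f(A\cup\{w\})|\ge|\Ch_f(A)|$ for all $A$ and $w$.
\end{definition}

\begin{theorem}\label{thmD}
A discrete market has a stable matching if the preference of every reduced firm is substitutable and satisfies the law of aggregate demand, and the reduced hypergraph is balanced or, more generally, normal.
\end{theorem}

For a substitutable firm, every single worker in $W_f$ forms a possible set. Reducing such a firm therefore only deletes edges. With $R=\{f_1\}$, the theorem gives market (\ref{intro}) a stable matching for all preferences of the workers.

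We prove a stronger statement. Call a family of possible sets of $f$ \textbf{comparable} if $\Ch_f(S\cup S')\in\{S,S'\}$ for any two of its members.

\begin{proposition}\label{propD}
Let the preference of every reduced firm be substitutable and satisfy the law of aggregate demand. Suppose that whenever each team firm keeps only the edges of one comparable family, what remains of the reduced hypergraph is normal. Then a stable matching exists.
\end{proposition}

\begin{proof}
Let $k_w$ be the number of firms acceptable to $w$, and let $r_w(f)\in\{1,\ldots,k_w\}$ be the rank of such a firm, the best having rank $1$. Set $r_w(f)=\infty$ for the other firms. For cutoffs $c\in\prod_w[0,k_w]$ and $\theta\in(0,1)$, define
\[
A_f(c,\theta)=\{w\mid r_w(f)-1+\theta\le c_w\},\qquad
d(c)=\sum_f\int_0^1\chi_{\Ch_f(A_f(c,\theta))}\,d\theta.
\]
This interpolates aggregate demand in the manner of the Lov\'asz extension. The function $d$ is continuous, and $d_w(c)=0$ when $c_w=0$.

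\medskip\noindent\emph{Step 1: Integral cutoffs.} Suppose $c$ is integral and
\begin{equation}\label{clear}
d_w(c)\le1\text{ for all }w,\text{ with equality if }c_w<k_w.
\end{equation}
Let $A_f=\{w\mid r_w(f)\le c_w\}$. The sets $\mu(f)=\Ch_f(A_f)$ are pairwise disjoint by (\ref{clear}), and no worker has an unacceptable employer. Let $w$ be available to $f$. If she is employed, then $r_w(f)\le r_w(\mu(w))\le c_w$. If not, then $r_w(f)\le k_w=c_w$. In both cases $w\in A_f$, so $\mu$ is stable by (\ref{irc}). It remains to find an integral solution of (\ref{clear}).

\medskip\noindent\emph{Step 2: Perturbed supplies.} Choose $\varepsilon\in(0,1)^W$ such that $1$ and the numbers $\varepsilon_w$ are linearly independent over the rationals. Map $c$ to the point of $\prod_w[0,k_w]$ nearest to $c+\mathbf 1-\varepsilon-d(c)$. By Brouwer's theorem this map has a fixed point $c$. There, $d_w(c)>1-\varepsilon_w$ would force $c_w=0$ and hence $d_w(c)=0$. Also, $d_w(c)<1-\varepsilon_w$ forces $c_w=k_w$. Thus
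\begin{equation}\label{perturbed}
d_w(c)\le1-\varepsilon_w\text{ for all }w,\text{ with equality if }c_w<k_w.
\end{equation}

Let $b=\lfloor c\rfloor$, let $M$ be the set of workers with nonintegral cutoffs, and write $c=b+y$, where $y\in\mathbb R^M$ is extended by zeros. Call $w\in M$ marginal at the firm she ranks $b_w+1$. For each firm $f$, list its marginal workers $w_1,\ldots,w_m$ in nonincreasing order of $y$, and put
\[
S_f^j=\Ch_f\bigl(\{w\mid r_w(f)\le b_w\}\cup\{w_1,\ldots,w_j\}\bigr),\qquad j=0,\ldots,m.
\]
Let $D$ be the integral $W\times M$ matrix whose column for $w_j$ is $\chi_{S_f^j}-\chi_{S_f^{j-1}}$. Since $w_j\in A_f(c,\theta)$ exactly when $\theta\le y_{w_j}$, we have
\begin{equation}\label{affine}
d(b+y)=d(b)+Dy.
\end{equation}

Let $I$ be the set of workers for whom equality holds in (\ref{perturbed}). Then $M\subseteq\{w\mid c_w<k_w\}\subseteq I$. The rows of $D$ indexed by $I$ are linearly independent. Otherwise some nonzero integral vector $\lambda\in\mathbb Z^I$ would annihilate them, and (\ref{affine}) would make $\sum_{w\in I}\lambda_w(1-\varepsilon_w)$ an integer. Hence $|I|\le|M|$. It follows that $I=M$, that $c_w=k_w$ outside $M$, and that the $M\times M$ submatrix of $D$ is nonsingular. If $M$ is empty, Step 1 already applies.

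Now let $\varepsilon$ tend to zero. Along a subsequence, $b$, $M$, and the lists are constant, and $y$ converges to some $y^*\in[0,1]^M$ that is nonincreasing along every list. By continuity, $b+y^*$ satisfies (\ref{clear}), and $y^*$ is the unique solution in $\mathbb R^M$ of
\begin{equation}\label{square}
(d(b)+Dy)_w=1\quad\text{for all }w\in M.
\end{equation}
It suffices to show that (\ref{square}) has an integral solution.

\medskip\noindent\emph{Step 3: Seats.} Let $f$ be reduced. No column of $D$ is zero, so $S_f^j\ne S_f^{j-1}$, and (\ref{irc}) gives $w_j\in S_f^j$. By substitutability, $w_j$ is the only worker added at this step. By the law of aggregate demand, at most one is dropped. Place the members of $S_f^0$ in distinct seats. At step $j$, give $w_j$ the seat of the dropped worker, or an empty seat if nobody is dropped.

Call each team firm and each seat a unit. A unit passes through a sequence of contents $T^0,\ldots,T^p\subseteq W$, changing upon the arrival of certain marginal workers $u_1,\ldots,u_p$. These form a subsequence of its firm's list. The contents of a team firm are the sets $S_f^j$, and those of a seat are empty or singletons. Each marginal worker changes exactly one unit, and the column of $u_i$ is $\chi_{T^i}-\chi_{T^{i-1}}$. Therefore, for every $y\in\mathbb R^M$,
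\begin{equation}\label{units}
d(b)+Dy=\sum_{\text{units}}\ \sum_{i=0}^{p}(y_{u_i}-y_{u_{i+1}})\chi_{T^i},
\end{equation}
with the conventions $y_{u_0}=1$ and $y_{u_{p+1}}=0$.

\medskip\noindent\emph{Step 4: Rounding.} By (\ref{irc}), $\Ch_f(S_f^i\cup S_f^j)=S_f^j$ for $i<j$. The nonempty contents of each team firm thus form a comparable family. Keep only these edges of the team firms. By assumption and Lemma \ref{seats}, the resulting seat hypergraph is normal.

At $y^*$, the coefficients of each unit in (\ref{units}) are nonnegative and sum to one. Put the coefficient of each nonempty content on the edge joining the unit to that content, adding coefficients if a content repeats. By (\ref{clear}) and (\ref{square}), these weights lie in the polytope of the seat hypergraph and saturate every worker in $M$. Take a rounding. It selects a content $T^i$ for each unit, since a unit can be left uncovered only if one of its contents is empty. For this unit, set $y'_{u_1}=\cdots=y'_{u_i}=1$ and $y'_{u_{i+1}}=\cdots=y'_{u_p}=0$. The rounding covers every worker in $M$ exactly once, so (\ref{units}) shows that $y'$ solves (\ref{square}). Hence $y^*=y'$ is integral.
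\end{proof}

The assumptions on reduced firms cannot be weakened. Let $\succ$ be a strict preference over the subsets of a finite set. A firm is a \textbf{copy} of $\succ$ if it has this preference after a renaming of workers, and finds all sets containing other workers unacceptable. A hypergraph is \textbf{unimodular} if every square submatrix of its incidence matrix has determinant $0$ or $\pm1$.

\begin{theorem}\label{thmN}
The following statements are equivalent.
\begin{description}
\item[(i)] The preference $\succ$ is substitutable and satisfies the law of aggregate demand.
\item[(ii)] A stable matching exists in every discrete market whose reduced firms are copies of $\succ$ and whose reduced hypergraph is balanced.
\item[(iii)] A stable matching exists in every discrete market that has at most two reduced firms, each a copy of $\succ$, and whose reduced hypergraph is unimodular.
\end{description}
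\end{theorem}

Theorem \ref{thmD} shows that (i) implies (ii). A nontrivial odd-length cycle yields a submatrix with determinant $\pm2$, so unimodular hypergraphs are balanced and (ii) implies (iii). The remaining implication is proved in Section \ref{appN}.

\begin{example}
The preference
\[
\{w\}\succ\{w',w''\}\succ\{w'\}\succ\{w''\}\succ\emptyset
\]
describes a firm that hires a senior worker if it can, and otherwise hires whichever of two juniors are available. It is substitutable but violates the law of aggregate demand. Section \ref{appN} places two such firms in a market with 35 workers and 35 team firms, each team firm having a single acceptable set. The reduced hypergraph is unimodular, and no matching is stable. We do not claim that this market is the smallest possible.
\end{example}

\section{Application}

Huang (2022, Theorem 3) shows that an industry has a balanced firm-worker hypergraph when its firms and workers are specialized over a technology roadmap. We now let several such industries draw on a common labor pool.

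Divide the workers into \textbf{specialists} and \textbf{generalists}. Every team firm and every specialist belongs to one industry. The possible sets of a reduced firm contain only generalists. Each possible set of a team firm consists of specialists from its own industry and at most one generalist, whom we may think of as a manager. Deleting the generalists from the edges of an industry's firms gives the \textbf{industry hypergraph}. An edge of it is \textbf{managed} if it arises from an edge containing a generalist.

\begin{proposition}\label{propapp}
The reduced hypergraph is balanced if every industry hypergraph is balanced and, within each industry, the managed edges are totally ordered by inclusion.
\end{proposition}

The second condition holds if one technology on each roadmap needs a manager. It also holds if the managed technologies are successive upgrades of one firm, each requiring more specialists than the last. There is no restriction on which generalists qualify for which jobs.

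\begin{proof}
Consider a nontrivial cycle of length at least three. If no generalist is a vertex of the cycle, it uses no edge of a reduced firm and lies in one industry. Deleting the generalists from its edges leaves a nontrivial cycle of the same length in the industry hypergraph. Its length is therefore even.

Otherwise, cut the cycle at its generalist vertices. We claim that every piece has two edges. This is clear for a piece through a reduced firm. Any other piece lies in one industry. Its first edge $E$ and last edge $E'$ are distinct, because no edge contains two generalists. Reversing the piece if necessary, we may assume that $E$ without its generalist is contained in $E'$. The second vertex of the piece then belongs to $E'$. Since the cycle is nontrivial, $E'$ is the second edge of the piece. Thus the cycle has even length.
\end{proof}

Under these conditions a stable matching exists with transfers if the reduced firms are gross-substitute. Without transfers, one exists if their preferences are substitutable and satisfy the law of aggregate demand, as do responsive preferences with arbitrary quotas.

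\section{Appendix}

\subsection{Proof of Lemma \ref{seats}}\label{applemma}

We replace the reduced firms one at a time. Let $H$ be normal, and let $f$ be a vertex whose edges are the pairs $\{f,w\}$ with $w\in X$. Let $H'$ result from replacing $f$ by its seats, and let $H^0$ result from deleting $f$ and its edges. We show that $H'$ is normal. Define
\[
Q=\Bigl\{(z,y)\in P(H^0)\times\mathbb R_+^X\ \Big|\ y(w)+\sum_{E\ni w}z(E)\le1\text{ for all }w\in X\Bigr\}.
\]
At an extreme point of $Q$, each $y(w)$ equals $0$ or $1-\sum_{E\ni w}z(E)$. Fixing these alternatives gives a face that is the image of $P(H^0)$ under an affine map with integral coefficients. Since $H^0$ is normal, $Q$ has integral extreme points. We identify them with families of pairwise disjoint sets, taken from the edges of $H^0$ and the singletons $\{w\}$, $w\in X$.

We claim that the $y$-coordinates of adjacent extreme points $\mathcal M,\mathcal M'$ differ by zero or by an exchange vector. Link two members of $\mathcal M\triangle\mathcal M'$ if they intersect. This graph is bipartite. It is also connected, since otherwise exchanging one component would give two other extreme points with the same midpoint (an argument of Chv\'atal, 1975).

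Suppose two singletons $\{w\},\{w'\}$ lie in $\mathcal M\setminus\mathcal M'$. They are joined by a path $\{w\},E_1,\ldots,E_r,\{w'\}$ with $r$ odd. A singleton has at most one neighbor, so the $E_i$ are edges of $H^0$. Consider the $r+2$ edges
\[
\{f,w\},\ E_1,\ \ldots,\ E_r,\ \{f,w'\}
\]
of $H$. No vertex lies in three of them, so putting weight $1/2$ on each gives a point of $P(H)$ with total weight $(r+2)/2$. Cyclically consecutive edges intersect, so at most $(r+1)/2$ of them are pairwise disjoint. This contradicts the normality of $H$. The same argument applies to $\mathcal M'\setminus\mathcal M$, which proves the claim.

Let $Q'$ be the matching polytope of the complete bipartite graph between $X$ and the seats. For $u\in Q'$, let $y(u)\in\mathbb R^X$ give the total weight at each worker. The extreme points of $Q'$ are integral, and adjacent ones differ by an alternating path or cycle. Their images under $y$ therefore also differ by zero or by an exchange vector. We have
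\[
P(H')=\{(z,u)\mid u\in Q',\ (z,y(u))\in Q\}.
\]

Let $(z^*,u^*)$ be an extreme point of $P(H')$, and put $y^*=y(u^*)$. Take the smallest face of $Q$ containing $(z^*,y^*)$ and the smallest face of $Q'$ containing $u^*$. Let $L$ and $L'$ be the images in $\mathbb R^X$ of the linear spaces parallel to these faces. Both are spanned by exchange vectors. Moreover, $L\cap L'=\{0\}$, since a common nonzero vector would let us move $(z^*,u^*)$ in two opposite directions within $P(H')$.

Each face has an integral extreme point, so $y^*=a+\ell=a'+\ell'$ with $a,a'$ integral, $\ell\in L$, and $\ell'\in L'$. Choose bases of $L$ and $L'$ consisting of exchange vectors. Together they are linearly independent. They form a totally unimodular matrix, because each has at most one entry $1$ and at most one entry $-1$. The integral vector $a'-a=\ell-\ell'$ thus has integral coefficients in these vectors. Hence $\ell$ and $y^*$ are integral.

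Since $y^*$ is a 0-1 vector, fixing $y=y^*$ defines a face of $Q$ and a face of $Q'$. Any two points of these faces combine into a point of $P(H')$. So $(z^*,y^*)$ and $u^*$ are extreme points of these faces, and both are integral.\qed

\subsection{Proof of Theorem \ref{thmN}}\label{appN}

We assume that (i) fails and refute (iii). Let $\Ch$ be the choice function of $\succ$. Each worker below lists her acceptable firms, best first.

\subsubsection*{Substitutability fails}

We use the standard argument (Hatfield and Milgrom, 2005; Hatfield and Kojima, 2008). There are $A$, $w\notin A$, and $w'\in A$ with $w'\in\Ch(A\cup\{w\})\setminus\Ch(A)$. Let the reduced firm $f$ have preference $\succ$, and add a team firm $f'$, with
\[
f':\{w'\}\succ\{w\}\succ\emptyset\qquad\quad w:f'\succ f\qquad\quad w':f\succ f'.
\]
The other members of $A$ list only $f$, and the remaining workers list no firm. The reduced hypergraph is a bipartite graph and hence unimodular. Suppose a stable matching exists. If $w$ works for $f'$, then $f$ chooses from $A$, so $w'$ is unemployed and blocks with $f'$. Otherwise $f$ chooses from $A\cup\{w\}$ and hires $w'$, so $f'$ is empty and blocks with $w$.

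\subsubsection*{The law of aggregate demand fails}

Now let $\succ$ be substitutable, with $|\Ch(A\cup\{w\})|<|\Ch(A)|$ for some $A$ and $w\notin A$. By (\ref{irc}), $w\in\Ch(A\cup\{w\})$. Hence there are two distinct workers $w',w''\in\Ch(A)\setminus\Ch(A\cup\{w\})$.

\medskip\noindent\emph{The market.} The names below are local to this construction. The reduced firms $g$ and $g'$ are copies of $\succ$. There are seven \textbf{outer workers}:
\[
\begin{aligned}
&u: k\succ g\qquad &&h: g\succ a_1\succ g'\qquad &&v: g'\succ\ell\qquad &&m:\ell\succ a_2\succ k\\
& &&h': g\succ b_1 &&v': g'\succ\ell' &&m':\ell'\succ b_2
\end{aligned}
\]
The roles of $(w,w',w'')$ are played by $(u,h,h')$ for $g$ and by $(h,v,v')$ for $g'$. All other roles in the two copies are played by distinct new workers. Such a worker lists only her copy if her role belongs to $A$, and lists no firm otherwise.

For each $i\in\{1,2\}$ there are fourteen \textbf{inner workers}, one for each of the following lists:
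\begin{gather}
b_i\succ r_i\succ a_i\qquad\quad a_i\succ t_i\succ b_i\qquad\quad a_i\succ b_i\succ s_i\label{l1}\\[4pt]
x_i\succ r_i\qquad y_i\succ t_i\qquad z_i\succ n_i\qquad n_i\succ p_i\qquad s_i\succ q_i\label{l2}\\[4pt]
\begin{aligned}
&x_i\succ d_i\succ\bar x_i\qquad &&y_i\succ d_i\succ\bar y_i\qquad &&z_i\succ q_i\succ\bar z_i\\
&\bar x_i\succ c\succ x_i &&\bar y_i\succ p_i\succ y_i &&\bar z_i\succ e\succ z_i
\end{aligned}\label{l3}
\end{gather}
Firms $c$ and $e$ are common to both values of $i$. Every firm other than $g$ and $g'$ is a team firm. Its only acceptable set, its team, consists of all workers who list it.

\medskip\noindent\emph{No matching is stable.} Suppose that a stable matching is given. Each team firm hires either its whole team, in which case we call it \textbf{active}, or nobody. Two team firms on the same list cannot both be active. Stability also requires that
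\begin{equation}\label{star}
\text{each inactive team firm has a team member who works for a firm she prefers.}
\end{equation}

Each column of (\ref{l3}) is a switch consisting of two workers, with lists $X\succ P\succ\bar X$ and $\bar X\succ P'\succ X$. They form the team of $\bar X$. The team of $X$ has one more member, who ranks $X$ first. If $P$ is active, then $X$ and $\bar X$ are inactive, and (\ref{star}) for $X$ makes $P'$ active. If $P'$ is active, then again $X$ and $\bar X$ are inactive, and (\ref{star}) for $\bar X$ makes $P$ active. Consequently, in each of the groups
\begin{equation}\label{groups}
\{q_1,e,q_2\}\qquad\text{and}\qquad\{p_1,d_1,c,d_2,p_2\},
\end{equation}
either all firms are active or none is.

By (\ref{star}), $n_i$ is active exactly when $z_i$ is inactive, and $s_i$ is active exactly when $a_i$ and $b_i$ are both inactive. Firms $z_1$ and $z_2$ are not both active, as this would violate (\ref{star}) for $e$. Hence some $n_i$ is active, the corresponding $p_i$ is inactive, and the whole second group in (\ref{groups}) is inactive. Applying (\ref{star}) to its members gives three facts.
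\begin{description}
\item[(a)] Firms $x_1$ and $x_2$ are not both active, since (\ref{star}) for $c$ makes $\bar x_1$ or $\bar x_2$ active.
\item[(b)] For each $i$, $x_i$ or $y_i$ is active, by (\ref{star}) for $d_i$.
\item[(c)] For each $i$, $y_i$ and $z_i$ are not both active, since (\ref{star}) for $p_i$ makes $\bar y_i$ or $n_i$ active.
\end{description}
If $a_i$ is active, the first worker in (\ref{l1}) would prefer the inactive firm $r_i$, so (\ref{star}) for $r_i$ makes $x_i$ active. In the same way, if $b_i$ is active, (\ref{star}) for $t_i$ makes $y_i$ active. We now obtain the only two properties of the inner workers that we need.
\begin{description}
\item[(A)] Firms $a_1$ and $a_2$ are not both active.
\item[(B)] Let $\{i,j\}=\{1,2\}$. Suppose that $a_j$ and $b_j$ are inactive, and that neither $a_i$ nor $b_i$ has its outer member working for a firm she prefers. Then $a_i$ is active.
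\end{description}
Property (A) follows from (a). For (B), note that $s_j$ is active, so $q_j$ is inactive, and then $q_i$ is inactive by (\ref{groups}). If $b_i$ were active, $y_i$ would be active and $s_i$ inactive. Then (\ref{star}) for $q_i$ would make $z_i$ active, contrary to (c). So $b_i$ is inactive. If $a_i$ were also inactive, (\ref{star}) for $a_i$ and $b_i$ would make $r_i$ and $t_i$ active. Then $x_i$ and $y_i$ would both be inactive, contrary to (b). This proves (B).

It remains to consider the reduced firms. Each has its copy of $A$ available, and at most one further worker, who plays the role of $w$. Therefore $g$ hires both $h$ and $h'$ if $k$ is active, and neither of them otherwise. Likewise, $g'$ hires both $v$ and $v'$ if $h$ works for $g$ or $a_1$, and neither of them otherwise. There are three cases.
\begin{enumerate}
\item Firm $k$ is active. Then $g$ hires $h$ and $h'$, so $a_1$ and $b_1$ are inactive. Firm $g'$ hires $v$ and $v'$, so $\ell$ and $\ell'$ are inactive. By (B), $a_2$ is active. But its member $m$ works for $k$.
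\item Firm $k$ is inactive and $a_1$ is active. Then $g'$ hires $v$, so $\ell$ is inactive. Since $u$ ranks $k$ first, (\ref{star}) for $k$ shows that $m$ works for $a_2$. This contradicts (A).
\item Firms $k$ and $a_1$ are both inactive. Then $g$ hires neither $h$ nor $h'$, and $g'$ hires neither $v$ nor $v'$. By (\ref{star}), $\ell$ and $\ell'$ are active, so $a_2$ and $b_2$ are inactive. By (B), $a_1$ is active, a contradiction.
\end{enumerate}
Hence no stable matching exists.

\medskip\noindent\emph{The reduced hypergraph is unimodular.} By the theorem of Ghouila-Houri (1962), a hypergraph is unimodular if and only if every set $J$ of edges can be given signs $\pm1$ whose sum at each vertex lies in $\{-1,0,1\}$. Fix $J$, and identify each team firm with its edge. The condition holds automatically at the vertex of a team firm, which lies in only one edge.

Form a graph on $g$, $g'$, the workers who are not inner, and two new vertices $o_1,o_2$. Its edges are the pairs at $g$ and $g'$, together with
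\[
k=um,\quad \ell=vm,\quad \ell'=v'm',\quad a_1=ho_1,\quad b_1=h'o_1,\quad a_2=mo_2,\quad b_2=m'o_2.
\]
This graph is bipartite, with $\{g,g',m,m',o_1\}$ as one side. Keep only the edges in $J$. If $o_1$ and $o_2$ then both have degree one, add the edge $o_1o_2$. The graph is still bipartite and hence unimodular, so its edges can be signed as required. The sum is necessarily zero at every vertex of even degree. After the added edge, if any, is removed, the sums at $o_1$ and $o_2$ do not have opposite signs. Reversing all signs if necessary, we may assume that both sums lie in $\{0,1\}$. The condition now holds at $g$, $g'$, and all workers who are not inner.

Divide the firms listed by inner workers into classes, for $i=1,2$:
\[
\begin{aligned}
\text{positive:}\quad&\{a_i,b_i\},\ \{x_i,\bar x_i\},\ \{y_i,\bar y_i\},\ \{n_i\},\ \{q_i\},\ \{e\};\\
\text{negative:}\quad&\{z_i,\bar z_i\},\ \{r_i\},\ \{t_i\},\ \{s_i\},\ \{p_i\},\ \{d_i\},\ \{c\}.
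\end{aligned}
\]
Each list in (\ref{l1})--(\ref{l3}) meets exactly one positive and one negative class. An inner worker lists both or neither of $a_i,b_i$, so this class contributes to her sum either nothing or the sum at $o_i$. Give every unsigned edge of $J$ the sign of its class, except that a barred firm receives the opposite sign when its unbarred partner is also in $J$. Every worker who lists a barred firm also lists its partner. Thus, at each inner worker, the positive class contributes $0$ or $1$ and the negative class contributes $0$ or $-1$. The condition holds at every vertex, so (iii) fails.\qed

\end{document}
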